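# The Limits of Pooling Data in Unconditionally Private Multiparty Classification without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ parties that hold $N_1\ge\dots\ge N_K$ of $N$ iid labeled examples and wish to learn a classifier with differential privacy. Rajkumar and Agarwal [1] gave an algorithm whose guarantee, for a convex surrogate loss, does not depend on how the examples are split. We ask whether this is possible for the classification error itself. Protocols may use any number of rounds, private channels and secure summation. They must be $(\epsilon,\delta)$-differentially private, with $\delta\le 1/N$, against computationally unbounded coalitions containing a fixed fraction, greater than one half, of the parties.

For constant $\epsilon$ and linear classifiers with $O(\log N)$-bit weights in dimension $d\ge C\log N$, we show that the minimax excess error is $\min\{1,\sqrt{d/N_1}\}$, up to factors polylogarithmic in $N$. In the worst case over distributions, no protocol does substantially better than the largest party working alone, although a trusted curator would achieve about $\sqrt{d/N}$. For the hardest class of $M$ classifiers and every $\epsilon<1$, we also determine the minimax excess error for every split, up to factors polylogarithmic in $M$, $K$ and $1/\delta$.

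## 1 Introduction

Institutions learn jointly because they expect their combined data to be worth more than any one share. When the records are sensitive, one would like to keep this benefit while protecting each record from the other institutions. Pathak et al. [2] proposed averaging locally trained classifiers, with a guarantee that deteriorates as the local data sets shrink. Rajkumar and Agarwal [1] instead summed noisy gradients securely, and obtained a guarantee that depends only on the total number of examples. Their bound concerns a convex surrogate loss. This leaves open whether the *classification error* can be made independent of the split, and if not, which features of the split matter.

If most parties are honest, or if one accepts suitable computational assumptions, general secure computation can emulate a trusted curator [8, 9]. Noisy secure summation needs neither. With a constant factor more noise, it unconditionally protects any constant fraction of honest parties from all the rest. We study all protocols that offer this protection.

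Our main result is that, for linear classification, such protocols gain almost nothing from pooling. Suppose $\epsilon$ is constant, $\delta\le1/N$, and the dimension is at least a constant times $\log N$. Then every such protocol has worst-case excess error

$$\Omega\Big(\min\{1,\sqrt{d/N_1}\}\,/\log^2 N\Big),$$

where $N_1$ is the size of the largest local data set. For weights of logarithmic bit length, the largest party attains this bound alone, up to logarithmic factors. The loss is not caused by heterogeneity, since all parties sample from the same distribution.

For small classes of classifiers, pooling can help. We give a formula, valid for every split up to logarithmic factors, that says by how much. It is attained by the better of two simple methods: summing noisy statistics, in the spirit of [1], and aggregating the results of local training, in the spirit of [2].

**Organization of the paper.** Section 2 gives the model and related work. Section 3 develops the lower bound method. Section 4 bounds what a private protocol can detect and presents three algorithms. Section 5 states the error bounds. All proofs are in the appendix.

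## 2 Preliminaries and Background

Throughout, $c$ and $C$ are positive absolute constants, $[K]=\{1,\dots,K\}$, and $\mathrm{TV}$ is total variation distance.

### 2.1 Differential Privacy

**Definition** [3, 4]. A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-*differentially private* if, for all data sets $D,D'$ that differ in one record and all events $O$,

$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta .$$

The definition in [1] implies this one, so our lower bounds apply to it too. We always take $\epsilon>0$.

### 2.2 Classification

Let $X\subset\mathbb R^d$ be finite and let $Z=X\times\{\pm1\}$. Lower bounds extend to larger instance spaces by restriction. For a distribution $Q$ on $Z$ and a function $h:X\to[-1,1]$, let

$$\mathrm{er}_Q(h)=\tfrac12\,\mathbf E_{(x,y)\sim Q}[1-y\,h(x)].$$

This is the misclassification probability, with fractional values of $h$ read as randomized predictions. The *excess error* of $h$ over a class $\mathcal H$ of $\pm1$-valued classifiers is $\mathrm{er}_Q(h)-\min_{h'\in\mathcal H}\mathrm{er}_Q(h')$. A *linear classifier* has the form $\mathrm{sign}(w^\top x)$, with $\mathrm{sign}(0)=1$.

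### 2.3 Multiparty Classification

Party $k\in[K]$ holds $D_k\in Z^{N_k}$, where $N_1\ge\dots\ge N_K\ge1$ are public and sum to $N$. There is also a third party, numbered $0$, with no data. The *state* of a party consists of its data and its own independent random coins.

A *protocol* is a finite sequence of steps. Each step specifies a receiver and an abelian group. Every party computes a group element from its current *view*, which consists of its state and everything it has received. The receiver obtains the sum of these elements. All maps and group operations are measurable. At the end, party $0$ computes an output $\hat h:X\to[-1,1]$ from its view.

A private message is a sum to which only one party contributes. Broadcast and public coins are built from private messages. A shuffle is a sum of multisets. There is no limit on rounds, message lengths or computation.

For $H\subseteq[K]$, let $V_H$ be the joint view of all parties **outside** $H$, including party $0$. Thus $V_{[K]}$ is the third party's view.

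**Definition.** For $0<\gamma\le1$, a protocol is $(\epsilon,\delta,\gamma)$-*private* if, for every $H\subseteq[K]$ with $|H|\ge\gamma K$, the view $V_H$ is $(\epsilon,\delta)$-differentially private with respect to the records held in $H$.

Coalitions follow the protocol, which only strengthens a lower bound. Our interest is in $\gamma<1/2$. Define the minimax excess error

$$\mathcal R(\mathcal H)=\inf_{\text{protocols}}\ \sup_Q\ \Big(\mathbf E\,\mathrm{er}_Q(\hat h)-\min_{h\in\mathcal H}\mathrm{er}_Q(h)\Big).$$

The infimum is over $(\epsilon,\delta,\gamma)$-private protocols, and all $N$ records are iid from $Q$. The output need not belong to $\mathcal H$.

### 2.4 Related Work

Differential privacy against coalitions was studied by Beimel et al. [7]. The closest lower bound to ours is that of Cheu and Ullman [10]. They showed that selecting among $M$ alternatives needs $\Omega(\sqrt M)$ examples under pan-privacy and under one round of robust shuffling. Cheu and Yan [12] proved related bounds for non-interactive multi-server protocols. These results concern one record per party and restricted interaction. Asi et al. [14] study private selection through federated interfaces. McGregor et al. [13] allow full interaction but consider two parties, one of which necessarily holds half of the data.

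Minimax rates for parties with many records are known for several problems when each party's messages must be private on their own [15, 16]. That requirement rules out the use of secure summation to hide messages.

We use several earlier ideas. Lemma 3.2 is a quantitative form of the cut-and-paste argument [17] that underlies the impossibility of privately computing AND [8, 18]. Inequalities resembling Lemma 3.3 are known for protocols with one public transcript [19]. Padding a protocol with parties that hold uninformative data is due to [11, 10]. The correlation between majority and parity was used to show hardness of learning halfspaces in [20]. Our task is to handle private channels and unlimited interaction when *every* party holds a large informative sample.

## 3 A Lower Bound Method for Multiparty Classification

### 3.1 Basic Idea

We hide a weak signal in one of many orthogonal directions.

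**Definition.** Let $Q$ be a distribution on $Z$. Functions $g_1,\dots,g_M:Z\to[-1,1]$ form an *orthogonal family of mass* $p$ if they all vanish outside a set $Z_0$ with $Q(Z_0)=p$, and

$$\mathbf E_Q[g_j]=0,\qquad \mathbf E_Q[g_ig_j]=0\quad(i\ne j).$$

For $0<\theta<1$, we write $Q_j$ for the distribution with density $1+\theta g_j$ with respect to $Q$.

This notation is fixed in Sections 3 and 4. A private algorithm responds only weakly to a typical direction, provided its own sample is too small to identify that direction.

**Proposition 3.1.** Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private on $Z^n$, and let $t_j=\mathrm{TV}(\mathcal A(Q_j^n),\mathcal A(Q^n))$.

(a) For every $j$, $\ t_j\le np\theta\,(\sinh\epsilon+\delta)$.

(b) If $np\theta^2\le1$, then $\ \frac1M\sum_jt_j\le np\theta\,\big(\sinh\epsilon/\sqrt M+\delta\big)$.

The proof combines a hybrid argument, as in [10], with Bessel's inequality.

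### 3.2 Combining the Parties: Attempt 1

One might change the parties' distributions from $Q$ to $Q_j$ one at a time, applying part (b) at each change. But part (b) requires the algorithm $\mathcal A$ to be the same for all $j$. Once many parties have been changed, their data jointly determine $j$, and they might question the next party about exactly that direction. With an honest majority they can even do so privately. A valid argument must therefore use $\gamma<1/2$.

### 3.3 Combining the Parties: Attempt 2

We will charge each party only for the effect of changing its distribution *while nobody else's has changed*.

Fix two distributions $\mu_k,\nu_k$ for each $D_k$. For $S\subseteq[K]$, let $\Pr_S$ describe the execution with independent data sets, where $D_k\sim\nu_k$ for $k\in S$ and $D_k\sim\mu_k$ otherwise. For a random element $W$, let $\Delta(W;S,S')$ be the total variation distance between its laws under $\Pr_S$ and $\Pr_{S'}$.

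A set $H\subseteq[K]$ divides the parties into two sides. The *cut transcript* $T_H$ records, for each step, the partial sum contributed by the side that does not contain the receiver. Either side can compute $T_H$ from its joint view, since the receiving side can subtract its own contributions.

**Lemma 3.2.** For any protocol, if $S\subseteq H$ and $S'\subseteq[K]\setminus H$, then

$$\Delta(V_H;\,S\cup S',\,S')\le\Delta(V_H;S,\emptyset)+\Delta(T_H;S',\emptyset).$$

Applying this to a growing sequence of cuts gives the following.

**Lemma 3.3.** For any protocol and any pairwise disjoint $A,B,S\subseteq[K]$,

$$\Delta(V_{A\cup S};S,\emptyset)\le\sum_{k\in S}\Big(\Delta(V_{A\cup\{k\}};\{k\},\emptyset)+\Delta(V_{B\cup\{k\}};\{k\},\emptyset)\Big).$$

The bound does not depend on the number of rounds. Privacy controls its right-hand side when $A$ and $B$ each contain about $\gamma K$ parties. This is where $\gamma<1/2$ enters.

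**Where do $A$ and $B$ come from?** Lemma 3.3 needs many parties whose distribution does not change, whereas in our problem every record changes from $Q$ to $Q_j$. The next lemma resolves this. If the signal is slightly below a party's own sampling error, we may treat its *entire data set* as unchanged with probability $1-\beta$.

**Lemma 3.4.** Let $0<\beta<1$ and $\ell\ge1$. Suppose $\theta\le\beta/(4\ell)$ and $np\theta^2\le\beta^2/(32\ell)$. Then for each $j$ there is a distribution $\nu$ on $Z^n$ with

$$\mathrm{TV}\big(Q_j^n,\ (1-\beta)Q^n+\beta\nu\big)\le e^{-\ell}.$$

It is essential that the common component is exactly $Q^n$. An ordinary maximal coupling would give a common component that depends on $j$, and the difficulty of Attempt 1 would return.

## 4 Privacy Analysis

We first state what privacy prevents the third party from detecting. Let $\tau_j$ be the total variation distance between the laws of its view when all records come from $Q_j$ and when all come from $Q$.

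**Theorem 4.1.** Consider an $(\epsilon,\delta,\gamma)$-private protocol with $\gamma<1/2$ and $\delta\le1/N$. Let $0<\eta\le1/3$, $\beta=(1-2\gamma)\eta$ and $\ell=\ln(K/\eta)$, and suppose $\theta\le\beta/(4\ell)$. Call party $k$ *large* if $N_kp\theta^2>\beta^2/(32\ell)$, and let $N_{\rm large}$ be the total number of records held by large parties. Then

$$\frac1M\sum_j\tau_j\le5\eta+p\theta\sinh\epsilon\,\Big(N_{\rm large}+\frac{2N}{\sqrt M}\Big).$$

In this bound, a record held by a party that cannot see the signal locally is discounted by a factor of order $\sqrt M$. To express the effect of the split, write $N_{\le k}=N_1+\dots+N_k$ and

$$\Phi=\min_{k\in[K]}\Big(\frac1{\sqrt{N_k}}+\frac1{\epsilon N_{\le k}}\Big).$$

**Corollary 4.2.** Consider a protocol as in Theorem 4.1, with $\epsilon<1$ and $p=1$. If

$$0<a\le\min\Big\{1,\ \Phi,\ \frac{\sqrt M}{\epsilon N}\Big\}\qquad\text{and}\qquad\theta=\frac{(1-2\gamma)\,a}{800\ln(100K)},$$

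then $\frac1M\sum_j\tau_j\le0.06$.

**Three private algorithms.** The matching upper bounds use the following algorithms for a class $\mathcal H$ of size $M\ge2$. The first is the exponential mechanism [5, 6], and the second is a distributed Gaussian mechanism. The third combines sample-and-aggregate [22], the standard division of Laplace noise into gamma shares [21], and the known device of selecting by repeated halving.

---

**Algorithm 1** (Largest party alone)

Party $1$ draws $h\in\mathcal H$ with probability proportional to $\exp(-\frac\epsilon2\cdot\text{number of mistakes of }h\text{ on }D_1)$ and sends it to party $0$.

---

**Algorithm 2** (Noisy sum)

1. Set $\sigma=2\sqrt{M\ln(2/\delta)}/\epsilon$.
2. Each party $k\in[K]$ computes the $M$ mistake counts on $D_k$ and adds independent $\mathcal N(0,\sigma^2/(\gamma K))$ noise to each.
3. Party $0$ receives the sum and outputs a classifier with the smallest noisy count.

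---

**Algorithm 3** (Aggregation of local training errors)

**Input:** an index $k\in[K]$. Set $m=N_k$, $R=\lceil\log_2M\rceil$ and $G=\mathcal H$.

Each party $i\le k$ forms $\lfloor N_i/m\rfloor$ disjoint batches of $m$ records. The other parties form none. While $|G|>1$:

1. Party $0$ announces a partition $G=G_0\cup G_1$ into sets whose sizes differ by at most one.
2. For each batch, its owner computes the smallest empirical error rate in $G_0$ minus the smallest in $G_1$.
3. Each party in $[K]$ contributes the sum of its differences plus $\Gamma-\Gamma'$. Here $\Gamma,\Gamma'$ are fresh independent gamma variables with shape $1/(\gamma K)$ and scale $2R/(m\epsilon)$.
4. Party $0$ receives the total. It sets $G=G_0$ if the total is nonpositive and $G=G_1$ otherwise.

**Output:** the remaining classifier.

---

**Proposition 4.3.** Algorithms 1 and 3 are $(\epsilon,0,\gamma)$-private. For $\epsilon,\delta\in(0,1)$, Algorithm 2 is $(\epsilon,\delta,\gamma)$-private.

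## 5 Generalization Analysis

We now state the main result.

**Theorem 5.1.** Let $\gamma<1/2$ and $0\le\delta\le1/N$. Put $b=10+\lceil2\log_2(Ne^\epsilon)\rceil$, and suppose $d\ge b$ and $X\supseteq\{-1,0,1\}^d$. Let $\mathcal H$ be any class of linear classifiers on $X$ that contains those with weights in $\{-1,0,1\}^d$. Then for every split,

$$\frac{1-2\gamma}{3072\,b^2}\,\min\Big\{1,\sqrt{\frac d{N_1}}\Big\}\ \le\ \mathcal R(\mathcal H)\ \le\ C\Big(\sqrt{\frac d{N_1}}+\frac{\ln|\mathcal H|}{\epsilon N_1}\Big).$$

The upper bound is attained by Algorithm 1.

With $O(\log N)$-bit weights, $\ln|\mathcal H|=O(d\log N)$. For fixed $\gamma$, the bounds then agree up to logarithmic factors whenever $\sqrt{d/N_1}\le\epsilon\le\log N$ and $d\le N_1$. For $d>N_1$ and $\epsilon\le\log N$, the trivial upper bound of $1$ is already tight in this sense.

The proof divides the coordinates into about $d/b$ blocks and hides a parity signal in each. Every signal is just too weak for any one party to see. One linear classifier exploits all the signals at once, while by Theorem 4.1 a private protocol finds almost none of them.

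For small classes, the whole profile of data set sizes matters.

**Theorem 5.2.** Let $\gamma<1/2$, $\epsilon<1$, $N\ge2$, $0<\delta\le1/N$ and $M\ge2$. Define

$$\Psi=\min\Big\{1,\ \ \min_{k\in[K]}\Big(\frac1{\sqrt{N_k}}+\frac1{\epsilon N_{\le k}}\Big),\ \ \frac1{\sqrt N}+\frac{\sqrt M}{\epsilon N}\Big\}.$$

(a) Every class of $M$ classifiers satisfies $\mathcal R(\mathcal H)\le C\gamma^{-1/2}\ln^2(2M)\sqrt{\ln(2/\delta)}\ \Psi$.

(b) The class of coordinate classifiers $h_j(x)=x_j$ on $\{\pm1\}^M$ satisfies $\mathcal R(\mathcal H)\ge c\,(1-2\gamma)\,\Psi/\ln(2K)$.

The second term of $\Psi$ is attained by Algorithm 3 and the third by Algorithm 2. When every party has $m$ records, the second term is $1/\sqrt m+1/(\epsilon N)$.

The obstruction is not confined to misspecified models. It also occurs in sparse logistic regression, for which we prove a lower bound only.

**Proposition 5.3.** Let $\gamma<1/2$, $\epsilon<1$, $\delta\le1/N$ and $1\le s\le\min\{N_1,d/2\}$. Let $x$ be uniform on $\{\pm1\}^d$ and $\Pr[y\mid x]=1/(1+e^{-yw^\top x})$. For every $(\epsilon,\delta,\gamma)$-private protocol with output $\hat w\in\mathbb R^d$, there is an $s$-sparse $w$ with $\|w\|_2\le1$ such that

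$$\mathbf E\|\hat w-w\|_2^2\ \ge\ \frac{c\,(1-2\gamma)^2}{\ln^2(2K)}\,\min\Big\{\frac s{N_1},\ \frac d{\epsilon^2N^2}\Big\}.$$

**Comparison with the bounds of [1], [2] and [10].** Theorem 5.1 is consistent with [1], which bounds a convex surrogate loss under Euclidean norm constraints. It shows that, in our model, the same independence from the split is impossible for classification error. Convexity alone does not restore it. For $x\in\{\pm1\}^d$ and $\|w\|_1\le1$, the hinge risk of $w$ is twice the error of $x\mapsto w^\top x$ and is minimized at a signed coordinate vector. The rate of Theorem 5.2, with $M=d$, therefore also governs this convex problem.

The bound of [2] depends on the smallest data set. Our results show that some dependence on local sizes is unavoidable, but that the large data sets are the ones that matter.

When every $N_k=1$, Theorem 5.2(b) gives the selection bound of [10], up to a logarithmic factor, for arbitrary interaction. For larger local data sets that bound no longer holds, as Algorithm 3 shows, and $\Psi$ replaces it.

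Finally, the trust assumption is necessary. For $\gamma>1/2$ and $\delta>0$, the parties can run the exponential mechanism on all the data using [8]. This replaces $N_1$ by $N$ in the upper bound of Theorem 5.1. The same holds against computationally bounded coalitions if oblivious transfer is available [9].

## 6 Conclusion

We studied how the split of the data affects classification under unconditional privacy against a colluding majority. For finite-precision linear classifiers in at least logarithmic dimension and constant $\epsilon$, the minimax error is that of the largest party alone, up to logarithmic factors. For small classes, it is attained up to such factors by the better of noisy summation and aggregation of local training. The exact logarithmic factors remain open, as does the rate for linear classifiers when $\epsilon\ll\sqrt{d/N_1}$.

## Appendix

### Proof of Proposition 3.1

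Change the records from $Q$ to $Q_j$ one at a time. At the $i$-th change, the other records $z_{-i}$ have density

$$W_j=\prod_{l<i}(1+\theta g_j(z_l))$$

with respect to $Q^{n-1}$. Note that $\mathbf E W_j=1$ and $\mathbf E W_j^2\le(1+p\theta^2)^n$.

Fix $z_{-i}$. Let $r_z(v)$ be the density of the output $v$ when record $i$ equals $z$, with respect to a common dominating measure. Fix $z_0\in Z$, and let $\tilde r_z$ be $r_z$ clipped pointwise to $[e^{-\epsilon}r_{z_0},\,e^\epsilon r_{z_0}]$. Privacy gives

$$\int(r_z-e^\epsilon r_{z_0})_+\le\delta,\qquad\int(e^{-\epsilon}r_{z_0}-r_z)_+\le\delta,$$

so $\int|r_z-\tilde r_z|\le2\delta$. We can write

$$\tilde r_z(v)=r_{z_0}(v)\big(\cosh\epsilon+\psi_v(z)\sinh\epsilon\big),\qquad|\psi_v|\le1,$$

where $\psi_v$ depends on $z_{-i}$ but not on $j$. Since $\mathbf E_Qg_j=0$, the change in record $i$ contributes, for this $z_{-i}$, total variation

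$$\frac\theta2\int\big|\mathbf E_{z\sim Q}[g_j(z)r_z(v)]\big|\,dv\ \le\ \frac{\theta\sinh\epsilon}2\,\mathbf E_{v\sim r_{z_0}}\big|\mathbf E_Q[g_j\psi_v]\big|+p\theta\delta. \tag{1}$$

Now multiply by $W_j$, average over $z_{-i}\sim Q^{n-1}$, and sum over $i$. Part (a) follows from $|\mathbf E_Q[g_j\psi_v]|\le p$.

For part (b), the $g_j$ are orthogonal with squared norms at most $p$. Bessel's inequality gives

$$\sum_j\big(\mathbf E_Q[g_j\psi_v]\big)^2\le p\,\mathbf E_Q[\psi_v^2\mathbf 1_{Z_0}]\le p^2.$$

By Cauchy–Schwarz over $j$, $z_{-i}$ and $v$,

$$\frac1M\sum_j\mathbf E\Big[W_j\,\big|\mathbf E_Q[g_j\psi_v]\big|\Big]\le(1+p\theta^2)^{n/2}\frac p{\sqrt M}\le\frac{2p}{\sqrt M}.$$

Substituting this into the averaged form of (1) proves (b). □

### Proof of Lemma 3.2

Let $\omega$ collect the states of the parties in $H$, let $\omega'$ collect all other states, and write $T=T_H$. By induction on the steps, the views inside $H$ are functions of $\omega$ and the entries of $T$ so far. The same holds outside $H$ with $\omega'$. In particular, $V_H$ and $(\omega',T)$ determine each other.

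Each entry of $T$ is thus a function of the earlier entries and of just one of $\omega,\omega'$. Conditioning on such a function preserves conditional independence. Hence, under any product law, $\omega$ and $\omega'$ are conditionally independent given $T$.

Let $\pi_0,\pi_1$ be the laws of $\omega$ without and with the change on $S$. Let $\pi_0',\pi_1'$ be the laws of $\omega'$ without and with the change on $S'$. Take expectations under $\pi\otimes\pi'$, where $\pi=(\pi_0+\pi_1)/2$ and $\pi'=(\pi'_0+\pi'_1)/2$. Put

$$f_s=\frac{d\pi_s}{d\pi},\qquad f'_t=\frac{d\pi'_t}{d\pi'},\qquad F_s=\mathbf E[f_s\mid T],\qquad F_t'=\mathbf E[f'_t\mid T].$$

Under $\pi_s\otimes\pi_t'$, conditional independence shows that $(\omega',T)$ has density $F_sf'_t$ and $T$ has density $F_sF'_t$, relative to their reference laws. Therefore

$$
\begin{aligned}
\Delta(V_H;S\cup S',S')&=\mathbf E[(F_0-F_1)_+\,f_1']=\mathbf E[(F_0-F_1)_+\,F_1']\\
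&\le\mathbf E[(F_0-F_1)_+\,F_0']+\mathbf E[F_0\,(F_1'-F_0')_+]\\
&=\Delta(V_H;S,\emptyset)+\Delta(T;S',\emptyset).
\end{aligned}
$$

The inequality uses $0\le(F_0-F_1)_+\le F_0$. □

### Proof of Lemma 3.3

We induct on $|S|$, the empty case being trivial. Write $S=S_0\cup\{k\}$ with $k\notin S_0$, and put $H=A\cup S_0$. The view $V_{A\cup S}$ is part of $V_H$ and also part of $V_{A\cup\{k\}}$. The triangle inequality and Lemma 3.2 give

$$
\begin{aligned}
\Delta(V_{A\cup S};S,\emptyset)&\le\Delta(V_H;S_0\cup\{k\},\{k\})+\Delta(V_{A\cup\{k\}};\{k\},\emptyset)\\
&\le\Delta(V_H;S_0,\emptyset)+\Delta(T_H;\{k\},\emptyset)+\Delta(V_{A\cup\{k\}};\{k\},\emptyset).
\end{aligned}
$$

The induction hypothesis bounds the first term. For the second, $T_H$ is a function of the views of the parties in $H$. These parties lie outside $B\cup\{k\}$, so $T_H$ is a function of $V_{B\cup\{k\}}$. The second term is therefore at most $\Delta(V_{B\cup\{k\}};\{k\},\emptyset)$. □

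### Proof of Lemma 3.4

Let $W=\prod_{i\le n}(1+\theta g_j(z_i))$, take expectations under $Q^n$, and set $\lambda=2\ell/\beta$. Then $\lambda\ge1$ and $\lambda\theta\le1/2$, so $(1-\theta)^\lambda\ge1/2$. For $|t|\le\theta$, the second derivative of $(1+t)^{-\lambda}$ is at most $2\lambda^2(1-\theta)^{-3\lambda}\le16\lambda^2$. Thus

$$(1+t)^{-\lambda}\le1-\lambda t+8\lambda^2t^2,$$

and consequently $\mathbf EW^{-\lambda}\le\exp(8\lambda^2np\theta^2)\le e^\ell$. By Markov's inequality,

$$\zeta:=\mathbf E(1-\beta-W)_+\le\Pr[W<1-\beta]\le e^{-\beta\lambda}e^\ell=e^{-\ell}.$$

Since $\mathbf E(W-1+\beta)_+=\beta+\zeta$, we may let $\nu$ have density $(W-1+\beta)_+/(\beta+\zeta)$. The density of $(1-\beta)Q^n+\beta\nu$ is at most $W$ where $W\ge1-\beta$, and equals $1-\beta$ elsewhere. Its total variation distance from $Q_j^n$ is therefore exactly $\zeta$. □

### Proof of Theorem 4.1

Fix $j$ and start with all records drawn from $Q_j$. Call the parties that are not large *small*.

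*Step 1: large parties.* The third party's view is differentially private in every record. By Proposition 3.1(a), changing the large parties' records to $Q$ moves its law by at most $N_{\rm large}\,p\theta(\sinh\epsilon+\delta)$.

*Step 2: mixtures.* Put $\mu_k=Q^{N_k}$ for all $k$. For each small $k$, Lemma 3.4 gives $\nu_k$ such that $(1-\beta)\mu_k+\beta\nu_k$ is within $\eta/K$ of $Q_j^{N_k}$. Substituting these mixtures costs at most $\eta$.

The resulting execution is the average of $\Pr_S$ over a random set $S$ that contains each small party independently with probability $\beta$. The law of $S$ does not depend on $j$. Under $\Pr_\emptyset$ all records come from $Q$. It remains to bound $\mathbf E_S\,\Delta(V_{[K]};S,\emptyset)$.

*Step 3: two unchanged sets.* By Markov's inequality, $|S|\le(1-2\gamma)K$ except with probability at most $\eta$. When this holds, choose disjoint sets $A,B\subseteq[K]\setminus S$, each of size $\lceil\gamma K\rceil-1$, by a rule that depends only on $S$. Since $V_{[K]}$ is part of $V_{A\cup S}$, Lemma 3.3 bounds $\Delta(V_{[K]};S,\emptyset)$ by two terms for each $k\in S$.

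*Step 4: the individual terms.* Fix such an $S$, a party $k\in S$, and $H\in\{A\cup\{k\},B\cup\{k\}\}$. Let $\mathcal A$ take $D_k$ as input, draw all other records from $Q$, run the protocol, and return $V_H$. Since $|H|\ge\gamma K$, this algorithm is $(\epsilon,\delta)$-differentially private. It does not depend on $j$. By linearity and Step 2,

$$
\begin{aligned}
\beta\,\Delta(V_H;\{k\},\emptyset)&=\mathrm{TV}\big(\mathcal A((1-\beta)\mu_k+\beta\nu_k),\ \mathcal A(\mu_k)\big)\\
&\le\mathrm{TV}\big(\mathcal A(Q_j^{N_k}),\ \mathcal A(Q^{N_k})\big)+\eta/K .
\end{aligned}
$$

As $k$ is small, Proposition 3.1(b) applies. The average of $\Delta(V_H;\{k\},\emptyset)$ over $j$ is at most

$$\frac1\beta\Big(N_kp\theta\Big(\frac{\sinh\epsilon}{\sqrt M}+\delta\Big)+\frac\eta K\Big).$$

Each small party lies in $S$ with probability $\beta$, which cancels the factor $1/\beta$. Adding all contributions gives

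$$\frac1M\sum_j\tau_j\le4\eta+p\theta\sinh\epsilon\Big(N_{\rm large}+\frac{2N}{\sqrt M}\Big)+2Np\theta\delta .$$

The last term is at most $2\theta\le\eta$. □

### Proof of Corollary 4.2

Take $\eta=1/100$, so that $\theta=\beta a/(8\ell)$ and $\ell>4$. A large party has $N_k>2\ell/a^2>4/a^2$.

If there are large parties, let $k$ be the last one. Then $1/\sqrt{N_k}<a/2$, and $\Phi\ge a$ forces $1/(\epsilon N_{\le k})>a/2$. In all cases, therefore, $N_{\rm large}\le2/(\epsilon a)$.

Also $2N/\sqrt M\le2/(\epsilon a)$ and $\sinh\epsilon\le1.2\epsilon$. Theorem 4.1 gives the bound $0.05+4.8\,\theta/a\le0.06$. □

### Proof of Proposition 4.3

Algorithm 1 is the exponential mechanism for a score of sensitivity one.

For the other two, fix $H$ with $|H|\ge\gamma K$ and condition on the states outside $H$. The view $V_H$ is then a function of the partial sums contributed by $H$.

In Algorithm 2, the partial sum has Euclidean sensitivity at most $\sqrt M$ and Gaussian noise of variance at least $\sigma^2$ per coordinate. For $\epsilon<1$, a standard deviation greater than $\sqrt{2\ln(1.25/\delta)}/\epsilon$ times the sensitivity gives $(\epsilon,\delta)$-differential privacy [4, Theorem A.1]. Our $\sigma$ satisfies this condition.

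In Algorithm 3, each partial sum has sensitivity at most $2/m$. Its noise is a difference of two independent gamma variables of shape $|H|/(\gamma K)\ge1$. This is Laplace noise of scale $2R/(m\epsilon)$ plus independent noise. Each of the at most $R$ rounds is therefore $(\epsilon/R,0)$-differentially private, and adaptive composition completes the proof. □

### Proof of Theorem 5.1

*Upper bound.* The exponential mechanism has expected excess empirical error $O(\ln|\mathcal H|/(\epsilon N_1))$ [5]. Linear classifiers have VC dimension $O(d)$. The expected largest deviation between their empirical and true errors on $N_1$ examples is therefore $O(\sqrt{d/N_1})$ [23, Section 8.3]. These two facts give the bound.

*The hard distributions.* Choose $L=\lfloor d/b\rfloor\ge d/(2b)$ disjoint blocks of $b$ coordinates. Each block has $M=2^{b-1}$ subsets of odd size. For such a subset $U$, let $\chi_U(x)=\prod_{l\in U}x_l$. The definition of $b$ gives

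$$\sqrt M\ge Ne^\epsilon,\qquad\sqrt M\ge4\sqrt{2b}. \tag{2}$$

Choose independently a uniformly random odd subset $U_i$ of each block $i$. To generate an example, pick a block $i$ uniformly. Let $x$ have independent uniform signs in that block and zeros elsewhere, and draw $y$ with $\mathbf E[y\mid x]=\theta\chi_{U_i}(x)$.

Write $c_i(h,U)=\mathbf E[h(x)\chi_U(x)\mid\text{block }i]$. Then

$$\mathrm{er}(h)=\frac12-\frac\theta{2L}\sum_{i=1}^Lc_i(h,U_i). \tag{3}$$

*A good linear classifier.* Suppose $|U|=2t+1$. Averaging over one coordinate of $U$ leaves only the event that the other $2t$ coordinates sum to zero. Hence

$$\mathbf E\Big[\chi_U(x)\,\mathrm{sign}\Big(\sum_{l\in U}x_l\Big)\Big]=(-1)^t\binom{2t}t4^{-t}.$$

Since $\binom{2t}t4^{-t}\ge1/\sqrt{4t}$ for $t\ge1$, the absolute value is at least $\rho:=1/\sqrt{2b}$. Let $w$ equal $(-1)^{(|U_i|-1)/2}$ on each $U_i$ and zero elsewhere. Its classifier $h_w$ lies in $\mathcal H$ and satisfies $c_i(h_w,U_i)\ge\rho$ for every $i$.

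*The protocol's classifier.* Take $\eta=\rho/48$, let $\beta$ and $\ell$ be as in Theorem 4.1, and set

$$\theta=\min\Big\{\frac\beta{4\ell},\ \beta\sqrt{\frac L{32\,\ell N_1}}\Big\}.$$

Fix a block $i$ and the subsets in all other blocks. Let $Q$ be the distribution above, modified so that the labels in block $i$ are uniform and independent of $x$. Define $g_U(x,y)=y\chi_U(x)$ on block $i$ and $g_U=0$ elsewhere. These functions form an orthogonal family of mass $p=1/L$, and $(1+\theta g_U)Q$ is the hard distribution with $U_i=U$.

By the choice of $\theta$, no party is large. Theorem 4.1 and (2) give

$$\frac1M\sum_U\tau_U\le5\eta+\theta\le6\eta.$$

For every $h:X\to[-1,1]$, Bessel's inequality gives $\frac1M\sum_Uc_i(h,U)\le1/\sqrt M$. Under $Q$, the law of $\hat h$ does not depend on $U$. Since $|c_i|\le1$, it follows that under the hard distribution with random $U_i$,

$$\mathbf E\,c_i(\hat h,U_i)\le\frac1{\sqrt M}+12\eta\le\frac\rho2 .$$

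This holds for every block. By (3), the expected excess error, averaged over $U_1,\dots,U_L$, is at least $\theta\rho/4$. Some choice of the subsets attains at least this average.

Finally, $K\le N$ gives $\ell\le\ln N+\ln(48\sqrt{2b})\le b$. Thus

$$\theta\ge\frac\beta{8b}\min\Big\{1,\sqrt{\frac d{N_1}}\Big\}.$$

Substituting $\beta=(1-2\gamma)\rho/48$ and $\rho^2=1/(2b)$ proves the lower bound. □

### Proof of Theorem 5.2

*(a)* On $n$ iid examples, the expected largest deviation between the empirical and true errors of $M$ classifiers is at most $\sqrt{\ln(2M)/(2n)}$, by Hoeffding's lemma. The total noise in Algorithm 2 has variance $\sigma^2/\gamma$ per coordinate. Its expected excess error is therefore at most

$$2\sqrt{\frac{\ln(2M)}{2N}}+\frac{2\sigma}N\sqrt{\frac{2\ln(2M)}\gamma}. \tag{4}$$

In Algorithm 3 there are $n\ge N_{\le k}/(2m)$ batches. For each batch, take the largest deviation over $\mathcal H$ between empirical and true error, and let $u$ be the average of these deviations. Then $\mathbf Eu\le\sqrt{\ln(2M)/(2m)}$.

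Simultaneously for all nonempty $G\subseteq\mathcal H$, the average over batches of the smallest empirical error in $G$ is within $u$ of $\min_{h\in G}\mathrm{er}_Q(h)$. A round with total noise $\xi$ therefore increases $\min_{h\in G}\mathrm{er}_Q(h)$ by at most $2u+|\xi|/n$.

The noise has mean zero and variance $(2/\gamma)(2R/(m\epsilon))^2$. Summing over at most $R$ rounds bounds the expected excess error by

$$2R\sqrt{\frac{\ln(2M)}{2N_k}}+\frac{4R^2\sqrt{2/\gamma}}{\epsilon N_{\le k}}. \tag{5}$$

Taking the best of (4), (5) over all $k$, and the trivial bound $1$ proves (a).

*(b)* Let $Q$ be uniform on $\{\pm1\}^M\times\{\pm1\}$ and let $g_j(x,y)=yx_j$. Under $Q_j$, the excess error of $h$ is

$$\frac\theta2\big(1-\mathbf E_x[h(x)x_j]\big).$$

For every $h$, the average of $\mathbf E_x[h(x)x_j]$ over $j$ is at most $1/\sqrt M<0.71$. Whenever $\frac1M\sum_j\tau_j\le0.06$, the average expected excess error is thus at least

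$$\frac\theta2\,(1-0.71-0.12)\ge0.08\,\theta .$$

Corollary 4.2 supplies this condition for its value of $\theta$, with $a=\min\{1,\Phi,\sqrt M/(\epsilon N)\}$. The condition also holds for $\theta=0.1/\sqrt N$, without any privacy assumption, because

$$\mathrm{TV}(Q_j^N,Q^N)\le\tfrac12\sqrt{(1+\theta^2)^N-1}\le0.06.$$

Since $\Psi\le a+1/\sqrt N$, the larger of the two resulting lower bounds proves (b). □

### Proof of Proposition 5.3

Choose $s$ disjoint blocks of $M=\lfloor d/s\rfloor\ge2$ coordinates. Put $a=\min\{1/\sqrt{N_1},\sqrt M/(\epsilon N)\}$. Since $\Phi\ge1/\sqrt{N_1}$, we may take $\theta$ from Corollary 4.2. Let $w$ equal $\theta$ at one independent uniformly chosen coordinate in each block, and zero elsewhere. Then $\|w\|_2^2=s\theta^2\le1$.

Fix one block and the choices in all other blocks. Let $u(x)$ be the contribution of those other blocks to $w^\top x$, and put

$$q_\pm(x,y)=\frac1{1+e^{-y(u(x)\pm\theta)}}.$$

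Let $Q$ have uniform $x$ and $Q(y\mid x)=(q_++q_-)/2$. If coordinate $j$ is chosen in the fixed block, the data distribution has density $1+\theta g_j$ with respect to $Q$, where

$$g_j(x,y)=\frac{x_j}\theta\cdot\frac{q_+-q_-}{q_++q_-}.$$

The logarithm of the logistic function is $1$-Lipschitz, so $|\ln(q_+/q_-)|\le2\theta$ and $|g_j|\le\tanh(\theta)/\theta\le1$. Under $Q$, the coordinates in the fixed block are independent uniform signs, independent of $y$ and of all other coordinates. Hence the $g_j$ form an orthogonal family of mass $1$, and $\frac1M\sum_j\tau_j\le0.06$.

Consider the events that the restriction of $\hat w$ to this block has squared distance less than $\theta^2/2$ from $\theta e_j$. They are disjoint, so their average probability under $Q$ is at most $1/2$. Under the corresponding distributions $Q_j$, it is at most $0.56$.

Each block therefore contributes at least $0.22\,\theta^2$ to the expected squared error, averaged over $w$. Summing over the $s$ blocks and using $sM\ge d/2$ completes the proof. □
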